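\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newcommand{\Qf}{Q_{\rightarrow}}
\newcommand{\Qb}{Q_{\leftarrow}}
\newcommand{\E}{\mathbb{E}}

\title{A Provable Link Between Surprisal and Syntactic Depth\\ in Unsupervised Parsing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
To read trees off a sequential language model, one needs a rule that links the model to syntactic depth. Dyer et al.\ (2019) showed that the usual decoder is biased, and left open the problem of finding such a rule for decoders that are not. We give one: the running sum of forward surprisal minus backward surprisal. For sentences of length $n$ from any strongly connected, branching, aperiodic probabilistic context-free grammar, ambiguous or not, we prove that this score tracks $\kappa$ times the true depth at every position, where $\kappa\ge0$ is a constant of the grammar. If $\kappa>0$, greedy splitting returns a tree in which each bracket crosses $O(\log n)$ gold brackets, against $\Omega(\sqrt n)$ for the branching baselines. This holds for language models of any architecture, with an added error proportional to their excess loss, and it can be achieved from a single sentence with no training data. We also show that $\kappa>0$ is exactly the condition under which all polynomial-size grammars that fit the strings must agree on the large-scale structure of the trees.
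\end{abstract}

\section{Introduction}

A line of work beginning with \citet{prpn} tests whether sequential language models have acquired hierarchical structure by extracting a score at each position, treating it as a proxy for syntactic depth, and decoding a tree. \citet{dyer} showed that the usual decoder misses most binary trees and favours right-branching ones, so that part of its accuracy on English owes nothing to the model. They noted that decoders which score spans, or the gaps between words, avoid both defects. They left open the problem of finding a \emph{linking hypothesis} that obtains such scores from a sequential model. Behind this problem lies a more basic one: must a model that predicts words well carry the tree at all?

We make two main contributions. First, we propose a gap score that uses only the output probabilities of a forward and a backward language model (\S\ref{sec:parser}), and we prove that it measures syntactic depth and recovers the tree (\S\ref{sec:analysis}). The guarantee covers long sentences from every connected probabilistic context-free grammar (PCFG) for which a constant $\kappa$, the information carried by one level of embedding, is positive. The grammar may be ambiguous, its parameters need not be identifiable, and the parser is told nothing about it. Second, we show that the condition $\kappa>0$ is intrinsic (\S\ref{sec:fit}). When it holds, every grammar that fits a sentence well parses it in nearly the right way. When it fails, some grammar fits well and gets the largest constituents wrong.

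Our guarantees concern large-scale structure and are stated in crossing brackets. They leave an error of logarithmic size, which in general no parser can remove (\S\ref{sec:limits}).

\section{Surprisal Parsers}
\label{sec:parser}

Let $w=w_1\cdots w_n$ be a sentence over a finite vocabulary $\Sigma$. Gap $t$ follows $w_t$, and the span $(i,j]$ consists of positions $i+1,\dots,j$. Let $\Qf$ be a left-to-right language model and $\Qb$ a right-to-left one. Each assigns to every context a distribution over $\Sigma$ of total mass at most one. We score gap $t$ by
\begin{equation}\label{eq:score}
s_t=\sum_{u=1}^{t}\left(\log\frac1{\Qf(w_u\mid w_{<u})}-\log\frac1{\Qb(w_u\mid w_{>u})}\right).
\end{equation}
A word that opens a dependency is easier to predict from the right than from the left, so it raises the score. The word that closes the dependency lowers it again.

The \emph{surprisal parser} (Fig.~\ref{fig:parser}) applies the standard gap decoder \citep{straight} to these scores, and we write $\hat T$ for its output. This decoder can return every binary tree. The parser also has no preferred direction: reversing the sentence and exchanging the two models turns the score of gap $t$ into $s_t-s_n$, so the output is mirrored, up to the breaking of ties.

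\begin{figure}[h]
\begin{align*}
&\textbf{Premise} && (0,n]\\
&\textbf{Inference rule} && \frac{(i,j]}{(i,k]\quad(k,j]} && j-i>1\ \wedge\ k=\arg\min_{i<t<j}s_t\\
&\textbf{Goals} && (i-1,i] && 1\le i\le n
\end{align*}
\caption{The surprisal parser. Ties may be broken in any way.}
\label{fig:parser}
\end{figure}

Suppose that $w$ is drawn from a distribution $P$ on $\Sigma^n$. The corresponding span score is the pointwise mutual information (PMI) between the words inside $(i,j]$ and those outside it:
\[
d(i,j)=\log\frac{P(w)}{P(w_{\mathrm{in}})\,P(w_{\mathrm{out}})},\qquad M(t)=d(0,t)=d(t,n).
\]
If both models are exact, then $s_t=M(t)$ by the chain rule. In general we assume only that they give positive probability to whatever $P$ does, and we measure their \emph{excess loss} on a span by
\[
\delta(i,j)=\sum_{u=i+1}^{j}\left(\log\frac{P(w_u\mid w_{<u})}{\Qf(w_u\mid w_{<u})}+\log\frac{P(w_u\mid w_{>u})}{\Qb(w_u\mid w_{>u})}\right).
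\]

\section{Analysis of the Surprisal Parser}
\label{sec:analysis}

We first define $\kappa$ (\S\ref{sec:kappa}). We then show that the scores measure depth (\S\ref{sec:depth}) and that the parser recovers the tree (\S\ref{sec:recovery}).\footnote{All proofs are in Appendix~\ref{sec:proofs}.}

\subsection{Information per level of embedding}
\label{sec:kappa}

Grammars are in Chomsky normal form, with start symbol $S$ and no useless symbols. We call a PCFG $G$ \emph{connected} if it is strongly connected, branching and aperiodic in the following sense:
\begin{enumerate}
\item every nonterminal with infinitely many yields derives a form containing $S$;
\item $S$ derives a form containing two copies of $S$;
\item there are sentences of every sufficiently large length.
\end{enumerate}
Unless stated otherwise, $G$ is connected, $n$ is large, and $P$ is the law of a derivation $T$ and its yield $w$, conditioned on length $n$. The constituents of $T$ are called \emph{gold}. The letters $c$ and $C$ denote positive constants that may depend on $G$ and change from line to line.

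The rule probabilities can be rescaled, without changing $P$, so that $G$ is a critical branching process (Appendix~\ref{sec:loops}). We assume that this has been done. A \emph{loop} is a derivation $S\Rightarrow^{+}L\,S\,R$, with $L,R\in\Sigma^*$, in which the path from the top $S$ to the unexpanded $S$ meets no other $S$. This path is its \emph{spine}. The probabilities of all loops sum to one. Let $\tau$ be the mean number of steps on the spine.

Stacking $k$ independent loops gives $S\Rightarrow^{+}L_k\,S\,R_k$. Put
\[
Y_k=(|L_k|,|R_k|),\qquad J_k=I(L_k;R_k\mid Y_k),\qquad \kappa=\lim_{k\to\infty}\frac{J_k}{\tau k}.
\]

\begin{prop}\label{prop:kappa}
The limit $\kappa$ exists and is finite. Moreover:
\begin{enumerate}
\item[(a)] $\kappa>0$ if and only if $J_k>H(Y_k)$ for some $k$.
\item[(b)] Suppose that certain words act as opening and closing brackets of several types, and that they are properly matched in every sentence. For $S\Rightarrow^*LSR$, let $\phi(L)$ be the string of types left open in $L$. If two such strings do not commute, then $\kappa>0$.
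\item[(c)] If $\kappa>0$, it remains positive when each word is independently replaced by a uniformly random word with sufficiently small probability.
\end{enumerate}
\end{prop}

Part (b) covers two kinds of parentheses, or centre embedding with two-way agreement, whatever the rule probabilities and however ambiguous the grammar is. Part (c) gives examples in which every string of length $n$ is possible. By contrast, the words of $S\to SS\mid a\mid b$ are independent of the tree, and $\kappa=0$.

\subsection{Syntactic depth}
\label{sec:depth}

The \emph{depth} $D(t)$ is the number of gold constituents $(a,b]$ with $a<t<b$. The \emph{crossing number} $X(i,j)$ is the number of gold constituents that overlap $(i,j]$ without containing it or being contained in it \citep{parseval}. It is zero exactly when $(i,j]$ is gold. For a tree $T'$, let $X(T')$ be the largest crossing number of any of its constituents.

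\begin{thm}\label{thm:depth}
For every $\varepsilon>0$ there is $C=C(G,\varepsilon)$ with the following property. For all $\lambda\ge\log n$ and any two language models, with probability at least $1-e^{-\lambda}$, all spans and all gaps satisfy
\begin{align}
|d(i,j)-\kappa X(i,j)|&\le\varepsilon X(i,j)+C\lambda,\label{eq:span}\\
|M(t)-\kappa D(t)|&\le\varepsilon D(t)+C\lambda,\label{eq:gap}\\
|s_t-M(t)|&\le\delta(0,t)+C\lambda.\label{eq:model}
\end{align}
If $\kappa=0$, this also holds with $\varepsilon=0$. For every $\kappa$, we have $\E D(\lfloor n/2\rfloor)\ge c\sqrt n$.
\end{thm}

When $\kappa>0$, this supplies both kinds of linking hypothesis. The span score counts the gold brackets that a span crosses, and the gap score counts the gold brackets that are open. These statements describe the hidden derivation of the individual sentence, although the scores are computed from its words alone.

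\subsection{Tree recovery}
\label{sec:recovery}

The error $\varepsilon D(t)$ in \eqref{eq:gap} can be much larger than $\log n$, and a greedy decoder might compound its mistakes. The next result removes both concerns. It makes no assumption about the source of the sentence.

\begin{prop}\label{prop:greedy}
Let $P$ be any distribution on $\Sigma^n$, with $n\ge3$. For $w\sim P$, let $\omega$ be the minimum, over binary trees $T'$, of $\max_{(a,b]\in T'}d(a,b)$. For $\lambda\ge\log n$, with probability at least $1-e^{-\lambda}$, every $(i,j]\in\hat T$ satisfies
\[
d(i,j)\le4\omega+\delta(i,j)+C\lambda,
\]
where $C$ is an absolute constant.
\end{prop}

Gold constituents have PMI $O(\lambda)$, so combining this with \eqref{eq:span} gives our main result.

\begin{thm}\label{thm:recovery}
Let $\kappa>0$. For all $\lambda\ge\log n$ and any two language models, with probability at least $1-e^{-\lambda}$, every constituent $(i,j]$ returned by the surprisal parser satisfies
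\[
X(i,j)\le\frac{2}{\kappa}\,\delta(i,j)+C\lambda .
\]
On the same event, $X(\hat T)\le\frac2\kappa\delta(0,n)+C\lambda$. The constant $C$ depends only on $G$.
\end{thm}

Each bracket is charged only for the excess loss on its own words. Accurate models therefore give $X(\hat T)=O(\log n)$. In comparison, the left- and right-branching trees contain $(0,\lfloor n/2\rfloor]$ and $(\lfloor n/2\rfloor,n]$ respectively, and by Theorem~\ref{thm:depth} each of these crosses $\Omega(\sqrt n)$ gold brackets in expectation.

The bound also gives a form of recall. Suppose that $X(\hat T)\le r$, and that $v\subset u$ are gold constituents at least $r$ levels apart. Then the smallest constituent of $\hat T$ containing $v$ lies inside $u$, for otherwise one of its children would cross every gold constituent from $v$ up to $u$.

The models can even be fixed in advance, with no training.

\begin{cor}\label{cor:single}
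For each fixed $m$ and $\Sigma$ there is a polynomial-time parser, whose only input is $w$, with the following property. For every connected $G$ over $\Sigma$ with at most $m$ nonterminals and $\kappa>0$, and for all $\lambda\ge\log n$, its output satisfies $X(\hat T)\le C\lambda$ with probability at least $1-e^{-\lambda}$.
\end{cor}

\section{When Fit Determines Structure}
\label{sec:fit}

A second approach to unsupervised parsing fits a grammar to the strings and then parses with it. It has long been known that a good fit can coexist with poor trees \citep{pereira}. The constant $\kappa$ determines how far this can go.

Let $G'$ be any PCFG with $m'$ nonterminals. It need not be connected, and it may depend on $n$. Let $P'$ be its law at length $n$, put $\delta'=\log(P(w)/P'(w))$, and let $T'$ be a parse drawn from $P'(\cdot\mid w)$. (If $P'(w)=0$, then $\delta'=\infty$ and $T'$ is arbitrary.)

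\begin{thm}\label{thm:fit}
Let $\lambda\ge\log n$.
\begin{enumerate}
\item[(a)] If $\kappa>0$, then for every $G'$, with probability at least $1-e^{-\lambda}$,
\[
X(T')\le\frac2\kappa\,\delta'+C(\lambda+\log m').
\]
\item[(b)] If $\kappa=0$, there is a $G'$ with $O(n^2)$ nonterminals such that $\delta'\le C\lambda$ with probability at least $1-e^{-\lambda}$, and yet $\E X(T')\ge c\sqrt n$.
\end{enumerate}
\end{thm}

Thus, among grammars of polynomial size, a log-likelihood within $O(\log n)$ of the true one forces nearly correct trees if and only if $\kappa>0$. Whenever it does, the surprisal parser finds such trees too.

\section{Potential Improvements}
\label{sec:limits}

Can the error terms be reduced? The excess loss in \eqref{eq:model} is needed. Models that generate the two sides of gap $t$ independently, each with its correct marginal, have $s_t=0$ and $\delta(0,t)=M(t)$. The term $C\lambda$ in Theorem~\ref{thm:recovery} is also of the right order, even for a parser that is given the grammar.

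\begin{prop}\label{prop:tight}
Let $G$ be a binarization of $S\to SS\mid(\,S\,)\mid[\,S\,]\mid x$, with any positive probabilities. Then $\kappa>0$. For $1\le r\le n/6$, every parser returns a tree $T'$ with $X(T')\ge r$ with probability at least $e^{-Cr}$.
\end{prop}

The obstruction is a list of words that is equally likely to branch to the left or to the right.

\section{Related Work}

The use of predictability to find boundaries goes back to \citet{harris}. \citet{magerman} proposed splitting sentences at minima of mutual information statistics over part-of-speech $n$-grams, which is the closest precursor of our parser. The mean of $M(t)$ is the predictive information of \citet{bialek}, and \citet{debowski} studies its pointwise form. For uniformly random strings with several kinds of brackets, the idea that unmatched brackets carry the information shared across a cut underlies the entanglement calculation of \citet{movassagh}. There the brackets are visible, whereas our trees are latent and the grammar is unknown.

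\citet{li} proved that syntactic distances with unrestricted context can represent the best parse under any PCFG, while distances with bounded context on one side cannot. Their positive result defines the distances from the parse itself. Our score is computed without the parse, and it avoids their negative result by combining two one-sided models. \citet{zhao} showed that transformers can execute the inside--outside algorithm and that this algorithm minimizes masked language modeling loss. \citet{zhang} related the same loss to conditional mutual information between pairs of words and used it to induce dependency trees.

Published guarantees for learning from unparsed strings mostly aim at the parameters of restricted families. These include models with factorized productions \citep{hsu}, anchored grammars \citep{clark}, and random grammars of uniform depth \citep{parley}. Our conclusion is coarser than parameter recovery, but it needs none of these restrictions and it applies to any accurate model.

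\section{Discussion}

\citet{dyer} warned that a parser can be credited with structure that it brought with it. Our results separate the two sources of structure. When embedding carries information, the large-scale tree is forced by predictive accuracy and can be read out with no preference for either direction. At small scales, as in Proposition~\ref{prop:tight}, the strings may leave branching direction undetermined, and there an inductive bias still decides the outcome.

The results are asymptotic and the constants depend on the grammar. They say little about $F_1$ on short sentences, and we have not tested the parser on natural text. Theorem~\ref{thm:fit} also does not say that a parser which is given the grammar must fail when $\kappa=0$. Whether it must fail once the words are noisy is a question we leave open.

\appendix

\section{Proofs}
\label{sec:proofs}

We prove Proposition~\ref{prop:greedy} first, since it involves no grammar and its lemmas are used throughout. We then study stacks of independent loops, and finally transfer what we learn to paths in the gold tree.

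Write $f\lesssim g$ for $f\le g+C\lambda$, and $f\approx g$ for $|f-g|\le C\lambda$. A statement holds \emph{typically} if, for every $\lambda\ge\log n$, it holds with probability at least $1-e^{-\lambda}$. Polynomially many such statements with a common constant typically hold together, after increasing that constant: apply each with a fixed multiple of $\lambda$ and take a union bound.

\subsection{Proof of Proposition~\ref{prop:greedy}}

All constants in this subsection are absolute. If a discrete variable $Z$ has law $p$, and $q\ge0$ has total mass at most one, then Markov's inequality gives the familiar coding bound \citep{barron}
\begin{equation}\label{eq:markov}
\Pr\bigl(q(Z)>e^{x}p(Z)\bigr)\le e^{-x}.
\end{equation}

For a set of positions $A$, let $h(A)=-\log P(w_A)$ and $d(A)=h(A)+h(A^c)-h((0,n])$. This extends $d(i,j)$, and $d(A)=d(A^c)$.

\begin{lem}\label{lem:cut}
Typically, all intervals $A$ and $B$ satisfy $d(A)\gtrsim0$ and
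\begin{align}
d(A\cup B)+d(A\cap B)&\lesssim d(A)+d(B),\label{eq:sub}\\
d(A\setminus B)+d(B\setminus A)&\lesssim d(A)+d(B).\label{eq:posi}
\end{align}
In particular the triangle inequality holds: for $i\le j\le k$, each of $d(i,j)$, $d(j,k)$ and $d(i,k)$ is $\lesssim$ the sum of the other two.
\end{lem}

\begin{proof}
For any fixed sets $A$ and $B$, the function $P(w_A)P(w_B)/P(w_{A\cap B})$ is a distribution on $w_{A\cup B}$. By \eqref{eq:markov}, typically $h(A\cup B)+h(A\cap B)\lesssim h(A)+h(B)$. Taking $B=A^c$ gives $d(A)\gtrsim0$. Adding the inequalities for $(A,B)$ and $(A^c,B^c)$ gives \eqref{eq:sub}. The same argument with $B^c$ in place of $B$ gives \eqref{eq:posi}. There are $O(n^4)$ pairs of intervals.
\end{proof}

Write $\delta(i,j)=\alpha(i,j)+\beta(i,j)$, where $\alpha$ collects the forward terms and $\beta$ the backward terms. Applying \eqref{eq:markov} with $q=P(w_{\le i})\Qf(w_{(i,j]}\mid w_{\le i})$ shows that typically $\alpha(i,j)\gtrsim0$ for all spans. Likewise $\beta(i,j)\gtrsim0$. By the chain rule,
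\begin{equation}\label{eq:incr}
s_j-s_i=M(j)-M(i)+\alpha(i,j)-\beta(i,j).
\end{equation}
Taking $i=0$ proves \eqref{eq:model}.

Now let $T'$ attain $\omega$. We have $\omega\ge d(0,n)=0$. Let $(i,j]\in\hat T$. If $j-i=1$, the span belongs to $T'$ and the claim follows from $\delta(i,j)\gtrsim0$. Otherwise let $(a,b]$ be the smallest constituent of $T'$ containing it, and let $k$ be its split point, so that $a\le i<k<j\le b$.

Applying \eqref{eq:posi} to $(0,i]$ and $(a,k]$ gives $M(a)+d(i,k)\lesssim M(i)+\omega$. The triangle inequality gives $M(k)\lesssim M(a)+\omega$. Hence $d(i,k)\lesssim M(i)-M(k)+2\omega$. The mirror image of this argument bounds $d(k,j)$, and so
\[
d(i,j)\lesssim\bigl(M(i)-M(k)\bigr)+\bigl(M(j)-M(k)\bigr)+4\omega .
\]
If $i>0$, the parser chose $i$ as the split point of a span that also had $k$ in its interior. Thus $s_i\le s_k$, and \eqref{eq:incr} gives
\[
M(i)-M(k)\le\alpha(i,k)-\beta(i,k)\lesssim\alpha(i,j).
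\]
If $i=0$, then $M(i)-M(k)=-M(k)\lesssim0\lesssim\alpha(i,j)$. Symmetrically, $M(j)-M(k)\lesssim\beta(i,j)$. Adding these bounds proves the proposition.\qed

\subsection{Proof of Proposition~\ref{prop:kappa}}
\label{sec:loops}

The next lemma is how we handle ambiguity. It says that revealing part of the hidden derivation changes a PMI by at most a constant times the cost of describing that part.

\begin{lem}\label{lem:cond}
Let $U$ and $V$ be discrete variables with PMI $\iota$. Let $(E_y)$ be a countable family of events, with weights $\pi_y>0$ of sum at most one. Let $\iota_y$ be the PMI of $U$ and $V$ under the law conditioned on $E_y$. Except with probability $4e^{-x}$, every $y$ for which $E_y$ occurs satisfies
\[
|\iota-\iota_y|\le3\bigl(x+\log(1/\pi_y)\bigr).
\]
\end{lem}

\begin{proof}
Put $x_y=x+\log(1/\pi_y)$, and let $Z$ be any of $U$, $V$ and $(U,V)$. The probability that some $E_y$ with $\Pr(E_y)<e^{-x_y}$ occurs is at most $e^{-x}$. Every other $y$ has $p(Z)\ge e^{-x_y}p(Z\mid E_y)$. In the other direction, apply \eqref{eq:markov} conditionally on $E_y$. It shows that the probability that $E_y$ occurs and $p(Z)>e^{x_y}p(Z\mid E_y)$ is at most $\pi_ye^{-x}$. Sum over $y$ and over the three choices of $Z$.
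\end{proof}

\paragraph{Rescaling.}
Let $y_A(z)$ be the generating function, by length, of the probabilities of derivations from $A$. Call $A$ \emph{recursive} if it has infinitely many yields. The other $y_A$ are polynomials. After substituting them, the recursive $y_A$ satisfy a proper polynomial system $y=\Phi(z,y)$ with nonnegative coefficients. The three conditions of \S\ref{sec:kappa} make this system irreducible, nonlinear and aperiodic.

For such systems, the Drmota--Lalley--Woods theorem \citep[Theorem VII.6 and its proof]{fs} states the following. The $y_A$ have a common radius of convergence $\rho$ and are finite there. Their coefficients satisfy $[z^n]y_A\sim c_A\rho^{-n}n^{-3/2}$ with $c_A>0$. The Jacobian $\partial\Phi/\partial y$ at $(\rho,y(\rho))$ has spectral radius one.

Multiply the probability of each rule $A\to BB'$ by $y_B(\rho)y_{B'}(\rho)/y_A(\rho)$, and that of each rule $A\to a$ by $\rho/y_A(\rho)$. This multiplies the probability of every derivation of $n$ words from $A$ by $\rho^n/y_A(\rho)$. The result is therefore a PCFG whose derivations terminate almost surely, and $P$ is unchanged. In this grammar:
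\begin{itemize}
\item a sentence has length $n$ with probability $p_n\sim cn^{-3/2}$;
\item any nonterminal yields more than $\ell$ words with probability at most $C\ell^{-1/2}$;
\item if $F_{AB}$ is the expected number of children of $A$ labelled $B$, then the recursive block of $F$ is similar to the Jacobian, and so is irreducible with spectral radius one. The nonrecursive block is nilpotent.
\end{itemize}

\paragraph{Loops.}
We use the standard decomposition of a branching process along a spine \citep[see][]{lpp}. Let $v$ be a right Perron vector of the recursive block. The loops with spine labels $S=A_0,\dots,A_\Delta=S$ have total probability $\prod_uF_{A_{u-1}A_u}$. This is the probability of the same path in the finite irreducible Markov chain with transitions $F_{AB}v_B/v_A$. Loops correspond to first returns of that chain to $S$. They therefore form a probability distribution $\mu$, under which the spine length has an exponential tail.

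Let $\Delta_k$ be the spine length of a stack of $k$ loops, and put $N_k=|L_k|+|R_k|$. Let $\sigma$ list the rule used and the direction taken at each step of the spine. Given $\sigma$, the $\Delta_k$ subtrees hanging off the spine are independent derivations. By subadditivity and the tail bound above,
\begin{equation}\label{eq:moments}
\E N_k^{1/3}\le Ck,\qquad \E\min(N_k,n)\le Ck\sqrt n .
\end{equation}

We use two families of weights in Lemma~\ref{lem:cond}. If $G$ has $g$ binary rules, a list $\sigma$ of $\Delta\ge1$ steps gets weight $(4g)^{-\Delta}$. A pair of lengths gets weight $\pi(\ell,r)=[(\ell+1)(\ell+2)(r+1)(r+2)]^{-1}$. Each family sums to at most one. Put $\xi_k=-\log\pi(Y_k)\le4\log(2+N_k)$. By \eqref{eq:moments} and Jensen's inequality, $\xi_k$ has an exponential tail and
\begin{equation}\label{eq:entropy}
H(Y_k)\le\E\xi_k\le C\log(k+1).
\end{equation}

Let $\iota_k$ be the PMI of $L_k$ and $R_k$ under the law conditioned on the observed value of $Y_k$, so that $J_k=\E\iota_k$. Given both $Y_k$ and $\sigma$, the two strings are independent. Lemma~\ref{lem:cond}, applied conditionally on $Y_k$, gives $|\iota_k|\le3x+3\Delta_k\log(4g)$ except with probability $4e^{-x}$. So $|\iota_k|$ has an exponential tail for each $k$, and $J_k$ is finite.

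\paragraph{The limit and part (a).}
Divide a stack into consecutive blocks of $k_1,k_2,\dots$ loops. Given the left and right lengths of every block, $L_k$ and $R_k$ split at known positions into independent pairs of strings. Conditioning on a variable changes a mutual information by at most the entropy of that variable. Hence
\[
\Bigl|J_k-\sum_uJ_{k_u}\Bigr|\le\sum_uH(Y_{k_u}).
\]
Use blocks of size $b$ and at most one smaller block. Then every limit point of $J_k/k$ lies within $H(Y_b)/b$ of $J_b/b$. By \eqref{eq:entropy}, the limit exists, and
\begin{equation}\label{eq:rate}
|J_b-\kappa\tau b|\le H(Y_b)\qquad\text{for all }b\ge1.
\end{equation}
Part (a) follows from \eqref{eq:entropy} and \eqref{eq:rate}.

\paragraph{Part (b).}
If $S\Rightarrow^*LSR$ and $w$ is any sentence, then both $w$ and $LwR$ are properly matched. So $L$ has no unmatched closing bracket, and $\phi$ is multiplicative under stacking. Also, $\phi(L)$ can be read from the unmatched closing brackets of $R$. Hence $J_k\ge H(\phi(L_k))-H(Y_k)$.

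By multiplicativity, there are two single loops whose strings $\phi_1$ and $\phi_2$ do not commute. Group the stack into consecutive pairs, and call a pair \emph{free} if it consists of these two loops in either order. Given which pairs are free, and given all the other loops, the orders within the free pairs are independent fair bits. They can be read from $\phi(L_k)$, because $\phi_1\phi_2$ and $\phi_2\phi_1$ are distinct strings of equal length. The expected number of free pairs is linear in $k$, so $H(\phi(L_k))\ge ck$ for $k\ge2$, and $\kappa>0$.

\paragraph{Part (c).}
The noise changes only the choice of words. It therefore commutes with the rescaling and leaves the law of $Y_b$ unchanged. Now $J_b=\sum_y\Pr(Y_b=y)\,I(L_b;R_b\mid Y_b=y)$ is a sum of nonnegative terms, each continuous in the noise rate. So $J_b$ is lower semicontinuous, and the strict inequality in (a) persists.\qed

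\subsection{Proof of Theorem~\ref{thm:depth}}

We first show that $\iota_k$ is concentrated, then apply this to every path in the gold tree, and finally assemble gaps and spans from paths.

\begin{lem}\label{lem:conc}
For every $\varepsilon>0$ there is $C$ such that, for all $k\ge1$ and $x\ge\log(k+2)$,
\[
\Pr\bigl(|\iota_k-\kappa\Delta_k|>\varepsilon\Delta_k+Cx\bigr)\le e^{-x}.
\]
If $\kappa=0$, this also holds with $\varepsilon=0$.
\end{lem}

\begin{proof}
Since $x\ge1$, it suffices to bound the probability by a constant times $e^{-x}$. Divide the stack into blocks, and let $\iota^{(u)}$ and $\xi^{(u)}$ be the variables of block $u$ taken alone. Conditionally on $Y_k$, apply Lemma~\ref{lem:cond} to the events that fix the left and right lengths of all the blocks, with products of $\pi$ as weights. Under such an event the PMI is $\sum_u\iota^{(u)}$. So, except with probability $4e^{-x}$,
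\begin{equation}\label{eq:blocks}
\Bigl|\iota_k-\sum_u\iota^{(u)}\Bigr|\le3x+3\sum_u\xi^{(u)}.
\end{equation}
This holds for every $x>0$ and every fixed division into blocks.

We use the following form of Chernoff's bound. If $|Z|$ has an exponential tail and $\eta>0$, there is $\theta>0$ with $\E e^{\pm\theta(Z-\E Z)}\le e^{\theta\eta}$. A sum of $q$ independent copies is then within $\eta q+x/\theta$ of its mean, except with probability $2e^{-x}$.

Fix $\eta>0$, and use \eqref{eq:entropy} to choose $b$ with $\E\xi_b\le\eta b$. Take blocks of size $b$ and at most one smaller block. The variables of the smaller block are $O(x)$ except with probability $e^{-x}$. By Chernoff's bound and \eqref{eq:rate}, except with probability $O(e^{-x})$,
\[
\sum_u\xi^{(u)}\le2\eta k+Cx,\qquad
\Bigl|\sum_u\iota^{(u)}-\kappa\tau k\Bigr|\le2\eta k+Cx,\qquad
|\Delta_k-\tau k|\le\eta k+Cx .
\]
With \eqref{eq:blocks}, this gives $|\iota_k-\kappa\Delta_k|\le(8+\kappa)\eta k+Cx$. Since $k\le\Delta_k$, the first claim follows.

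Now let $\kappa=0$. Put $q=\lceil e^x\rceil$, and consider a stack of $K=qk$ loops divided into $q$ blocks of size $k$. Then $\log(K+1)\le Cx$, so $J_K\le Cx$ by \eqref{eq:entropy} and \eqref{eq:rate}. The negative part of $\iota_K$ has mean at most one, by \eqref{eq:markov}. Markov's inequality and \eqref{eq:moments} show that, with probability at least $3/4$, both $\iota_K\le Cx$ and $N_K\le CK^3$. The second bound gives $\xi\le Cx$ for every sub-stack.

For each $u$, apply \eqref{eq:blocks}, with $x'=\log(24q)$ in place of $x$, to the division into block $u$, the loops above it and the loops below it. Empty parts are omitted. By \eqref{eq:markov}, each outer part has PMI at least $-x'$, except with probability $e^{-x'}$. These failures have total probability at most $6qe^{-x'}=1/4$ over all $u$. Hence, with probability at least $1/2$, all $q$ blocks satisfy $\iota^{(u)}\le Cx$.

The blocks are independent and distributed as a stack of $k$ loops. So $p=\Pr(\iota_k>Cx)$ satisfies $(1-p)^q\ge1/2$, which gives $p\le1/q\le e^{-x}$. The lower tail follows from \eqref{eq:markov}.
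\end{proof}

\begin{lem}\label{lem:path}
Fix $\varepsilon>0$, or $\varepsilon=0$ if $\kappa=0$. Typically, every gold constituent has $d(a,b)\approx0$, and all gold constituents $(a',b']\subset(a,b]$ that are $\Delta$ levels apart satisfy
\[
|d(a,a')-\kappa\Delta|\lesssim\varepsilon\Delta,\qquad |d(b',b)-\kappa\Delta|\lesssim\varepsilon\Delta .
\]
\end{lem}

\begin{proof}
Given that $(a,b]$ is gold with a specified label, the words inside it are independent of those outside. Lemma~\ref{lem:cond} gives $d(a,b)\approx0$. We now treat $d(a,a')$; the argument for $d(b',b)$ is the same.

\emph{Paths from $S$ to $S$.} Fix $a,a',b',b$ and $1\le k\le n$. Let $E$ be the event that both spans are gold with label $S$ and that the fragment of $T$ between them is a stack of $k$ loops. Given $E$, this fragment is independent of the rest of $T$, and its law is $\mu^{\otimes k}$ conditioned on $Y_k=(a'-a,\,b-b')$. So the PMI of $(a,a']$ with its complement under $P(\cdot\mid E)$ is exactly the value of $\iota_k$ on the fragment. By Lemma~\ref{lem:cond}, typically $d(a,a')\approx\iota_k$ whenever $E$ occurs.

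Deleting the fragment leaves a complete derivation. From that derivation and the fragment we can rebuild $T$, since the positions are fixed. Therefore every set $\mathcal B$ of stacks satisfies
\[
P(E\text{ occurs and the fragment is in }\mathcal B)\le\mu^{\otimes k}(\mathcal B)/p_n\le Cn^{3/2}\mu^{\otimes k}(\mathcal B).
\]
Take $\mathcal B$ to be the exceptional set of Lemma~\ref{lem:conc}, with $x$ a large multiple of $\lambda$. A union bound over the $O(n^5)$ events $E$ proves the claim for these paths.

\emph{A crude bound for all paths.} Fix $a,a',b',b$. Given that the two spans are gold and are joined by a path with list $\sigma$, the words in $(a,a']$ are independent of all the others. Lemma~\ref{lem:cond}, with weights $(4g)^{-\Delta}$, shows that typically $|d(a,a')|\le C(\Delta+\lambda)$ for all paths.

\emph{Paths avoiding $S$ are short.} Deleting the row and column of $S$ from $F$ leaves a matrix of spectral radius below one, by irreducibility. So a fresh derivation has an $S$-free path of $\Delta$ steps from its root with probability at most $Ce^{-c\Delta}$. In an unconditioned derivation, each of the first $2n-1$ nonterminal nodes in depth-first order is the root of a fresh derivation, if that node exists. Under $P$, an $S$-free downward path of $\Delta$ steps therefore exists with probability at most $2nCe^{-c\Delta}/p_n$. Typically, all such paths have $O(\lambda)$ steps.

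Finally, cut an arbitrary path at its first and last $S$. The two end pieces have $O(\lambda)$ steps, as does the whole path if it has no $S$. By the crude bound they contribute $O(\lambda)$. The triangle inequality completes the proof.
\end{proof}

\paragraph{Gaps.}
For $t\in\{0,n\}$, both $M(t)$ and $D(t)$ vanish. Otherwise consider the gold constituent that splits at $t$. Its right child has left endpoint $t$ and lies $D(t)$ levels below the root. Lemma~\ref{lem:path} gives \eqref{eq:gap}. We proved \eqref{eq:model} after \eqref{eq:incr}.

\paragraph{Spans.}
Single words are gold, so let $j-i\ge2$. Let $(a,b]$ be the smallest gold constituent containing $(i,j]$, and let $k$ be its split point, so that $i<k<j$. The gold constituents that cross $(i,j]$ are those within $(a,k]$ that have $i$ in their interior, and those within $(k,b]$ that have $j$ in their interior. Let their numbers be $X_1$ and $X_2$.

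If $i>a$, the right child of the constituent that splits at $i$ lies $X_1$ levels below $(a,k]$. So $|d(a,i)-\kappa X_1|\lesssim\varepsilon X_1$ by Lemma~\ref{lem:path}. If $i=a$, this is trivial. Since $d(a,k)\approx0$, the triangle inequality gives $d(i,k)\approx d(a,i)$. Arguing likewise on the right,
\[
|d(i,k)-\kappa X_1|\lesssim\varepsilon X_1,\qquad|d(k,j)-\kappa X_2|\lesssim\varepsilon X_2 .
\]
It remains to show that $d(i,j)\approx d(i,k)+d(k,j)$. One direction is the triangle inequality. For the other, \eqref{eq:sub} applied to $(i,j]$ and $(a,k]$ gives $d(a,j)+d(i,k)\lesssim d(i,j)$, and $d(a,j)\approx d(k,j)$. This proves \eqref{eq:span}.

\paragraph{Expected depth.}
Every constituent of length at least $3n/4$ has gap $\lfloor n/2\rfloor$ in its interior. The context of a constituent labelled $S$ is a stack of loops in a unique way. Counting such constituents gives
\[
\E D(\lfloor n/2\rfloor)\ge\sum_{k\ge1}\sum_{\ell\le n/4}\Pr(N_k=\ell)\,\frac{p_{n-\ell}}{p_n}\ge c\sum_{k\ge1}\Pr(N_k\le n/4).
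\]
By \eqref{eq:moments}, $\Pr(N_k>n/4)\le Ck/\sqrt n$. So the last sum is at least $c\sqrt n$.\qed

\subsection{Proofs of Theorem~\ref{thm:recovery} and Corollary~\ref{cor:single}}

Taking $\varepsilon=\kappa/2$ in \eqref{eq:span}, typically
\begin{equation}\label{eq:invert}
X(i,j)\lesssim\tfrac2\kappa\,d(i,j)\qquad\text{for all spans.}
\end{equation}
Lemma~\ref{lem:path} gives $\omega\lesssim0$, so Proposition~\ref{prop:greedy} gives $d(i,j)\lesssim\delta(i,j)$ for all $(i,j]\in\hat T$. This proves the first bound of the theorem. The second follows because $\delta(0,i)\gtrsim0$ and $\delta(j,n)\gtrsim0$ imply $\delta(i,j)\lesssim\delta(0,n)$.

For the corollary, consider all weighted grammars on $m$ nonterminals whose rule weights lie in $\{0,1/n,\dots,1\}$ and which give positive total weight to length $n$. There are at most $(n+1)^{m^3+m|\Sigma|}$ of them. Normalize each to a distribution on $\Sigma^n$, and let $Q$ be the uniform mixture. Use the forward and backward conditionals of $Q$ in \eqref{eq:score}. The inside algorithm computes them in polynomial time, by summing over the unspecified words.

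Round the rule probabilities of $G$ down to this grid. Each is multiplied by at least $1-C/n$, and a derivation uses $2n-1$ rules. So each derivation keeps a constant fraction of its weight, while the normalizing constant can only decrease. Hence $Q(w)\ge n^{-C}P(w)$ for all $w$, and $\delta(0,n)\le C\log n$. Now apply the theorem.\qed

\subsection{Proof of Theorem~\ref{thm:fit}}

\paragraph{Part (a).}
For a span $(i,j]$ and a nonterminal of $G'$, let $E$ be the event that a derivation of $G'$ has that nonterminal on that span. There are at most $m'n^2$ such events of positive probability. Under $P'(\cdot\mid E)$, the words inside and outside the span are independent. By \eqref{eq:markov}, except with probability $2m'n^2e^{-x}$ over $w\sim P$, every such $E$ satisfies
\[
P'(w,E)\le P'(w_{\mathrm{in}}\mid E)\,P'(w_{\mathrm{out}}\mid E)\le e^{2x}P(w_{\mathrm{in}})P(w_{\mathrm{out}})=e^{2x-d(i,j)}P(w).
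\]
Then $P'(E\mid w)\le e^{2x+\delta'-d(i,j)}$. So the conditional probability that $T'$ has a constituent with $d(i,j)>3x+\delta'$ is at most $m'n^2e^{-x}$. Take $x=\lambda+\log(6m'n^2)$ and apply \eqref{eq:invert}.

\paragraph{Part (b).}
Let $t=\lfloor n/2\rfloor$. Annotating the nonterminals of $G$ with spans, and using the conditional rule probabilities under $P$, gives a PCFG with $O(n^2)$ nonterminals that generates exactly $P$. From one copy of it, delete every symbol whose span lies to the right of $t$. This makes some rules unary. They form no cycle, so they can be composed away without adding nonterminals. The result generates $P(w_{\le t})$. Build a grammar for $P(w_{>t})$ in the same way, and join the two under a new start symbol to obtain $G'$.

Then $\delta'=M(t)$, and typically $M(t)\lesssim0$ by Theorem~\ref{thm:depth} with $\varepsilon=0$. Every tree of $G'$ contains $(0,t]$ and $(t,n]$. Each gold constituent with $t$ in its interior, other than the root, crosses at least one of them. Hence $\E X(T')\ge(\E D(t)-1)/2\ge c\sqrt n$.\qed

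\subsection{Proof of Proposition~\ref{prop:tight}}

The grammar is connected, and $\kappa>0$ by Proposition~\ref{prop:kappa}(b). Consider derivations that begin with $S\to SS$ and in which the left child yields $x^{3r}$ by a purely left-branching subtree. Their total probability is at least $e^{-Cr}p_{n-3r}/p_n$, and $p_{n-3r}/p_n\ge c$. Pair each of them with the derivation in which that subtree is purely right-branching. The two have the same words and the same probability. It therefore suffices to show that every tree $T'$ has $X(T')\ge r$ against at least one member of each pair.

Descend from the root of $T'$, always moving to the child that contains more of the first $3r$ words. Stop at the first constituent $(i,j]$ that contains at most $2r$ of them. It contains more than $r$ of them. If $i\ge1$, it crosses the left-branching constituents $(0,t]$ for $i<t<\min(j,3r)$. If $i=0$, it crosses the right-branching constituents $(t,3r]$ for $0<t<j$. In either case there are at least $r$ crossings.\qed

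\end{document}
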